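# Polynomial Linear System Solving with Random Errors and Several Right-Hand Sides: rank-sensitive bounds and near-optimal early termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study evaluation-interpolation for a polynomial system $A(x)Y(x)=B(x)$ over $\mathbb F_q$, where $A$ is $n\times n$ and there are $m\le n$ right-hand sides. The evaluated systems are nonsingular, and their solutions are returned with random errors. Existing decoders look for a scalar denominator, so on a generic system they need about $n\deg A$ evaluations for every $m$. Without errors, a matrix denominator lowers this to a number $\mathcal L$, generically about $\deg B+(n/m)\deg A$. We ask how much of this saving survives errors.

We first show that $\mathcal L+\lceil\omega/m\rceil+\lceil\omega/n\rceil$ evaluations suffice with failure probability $O(1/q)$, where $\omega$ is a known bound on the sum of the ranks of the errors. In particular, every answer may be wrong. For $m=n$, however, the key equations must spend two evaluations on each full-rank error of a generic system. We remove this factor by interpolating in an exterior power. Fix $\varepsilon>0$, and let $n$, $q$ and $L$ exceed constants depending on $\varepsilon$. Our early termination algorithm returns $Y$ once the first $L$ answers include $\mathcal L+\varepsilon L$ correct ones, the others being uniformly random. It runs in polynomial time, fails with probability $O_\varepsilon(1/q)$, and needs no bound on the number of errors. We also prove that $\mathcal L$ correct answers are necessary for every system.

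## 1 Introduction

A polynomial linear system can be solved in parallel by giving each node of a network one evaluation point $\alpha_j$. The node solves the system at that point, and a master node interpolates the answers. When some answers are wrong, the master faces the problem of *polynomial linear system solving with errors* (PLSwE) [BK14, KPSW17]. Its main cost measure is the number $L$ of evaluations.

For one right-hand side, Kaltofen, Pernet, Storjohann and Waddell [KPSW17] correct $\tau$ arbitrary errors by adding $2\tau$ evaluations to Cabay's error-free count [Cab71]. For random errors, Guerrini, Lebreton and Zappatore [GLZ19, GLZ21] lower the overhead to $\tau+\lceil\tau/n\rceil$, using the decoding of interleaved Reed–Solomon codes [BKY03, SSB09]. They also give early termination algorithms, which take a fixed or linear error bound as input. Later work handles poles, multiplicities and partly adversarial errors, and sharpens the failure probability [GLLZ23, AGL25, BCDZ25].

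Suppose now that the nodes solve $AY=B$ with $m$ right-hand sides, where $\deg A\le a$ and $\deg B\le b$. The methods above treat $Y$ as a vector of $nm$ fractions. Their common denominator generically has degree $na$, so the count does not decrease with $m$. Reed–Solomon codes over large prime fields can now be list decoded up to capacity [BCP+26, Jer26], but entrywise decoding meets the same obstacle, since a single entry of $Y$ already has that degree.

Without errors, it is classical that one should write $Y=VD^{-1}$ with a matrix denominator [For75, BL00], as in block Wiedemann algorithms [Cop94]. This requires a number $\mathcal L$ of evaluations, defined in Section 2, which is generically about $b+na/m$. *Can one keep this saving and still pay about one evaluation per random error?* To our knowledge, this question has not been considered.

Our first contribution is a bound for the key equations with a matrix denominator (Theorem 3.1). A random error of rank $r$ costs $r/m+r/n$ evaluations. Thus the solution can be recovered even if no node is correct. The bound is essentially tight for these equations on generic systems (Proposition 3.3). For $m=n$, it means that a full-rank error costs two evaluations, so the benefit of interleaving disappears.

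Our second and main contribution answers the question positively for large $n$ (Theorem 5.1). We give an early termination algorithm that comes within $\varepsilon L$ of a lower bound valid for each individual system (Proposition 2.3). It needs $n=\Omega(1/\varepsilon^2)$ and $q=\Omega(1/\varepsilon^4)$, and no bound on the number of errors. It also tolerates random errors of known small rank at all the remaining nodes. For a generic system with $m=n$ and $\tau$ uniformly random answers, the counts compare as follows.

| Method | Evaluations |
|---|---|
| Scalar denominator [GLZ21] | $na+b+1+\tau+\lceil\tau/n^2\rceil$ |
| Matrix denominator (Theorem 3.1) | $a+b+1+2\tau$ |
| Exterior powers (Theorem 5.1, large $n$ and $q$) | about $(a+b+1+\tau)/(1-\varepsilon)$ |
| Lower bound (Proposition 2.3) | $a+b+1+\tau$ |

The master's running time is $n^{O(1/\varepsilon^2)}L^{O(1)}$. This is polynomial for fixed $\varepsilon$, but larger than the cost of solving the system directly. Our results concern the number of evaluations when the master sees only the answers and the degree bounds.

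The main tool is a test that scores one answer against an interpolation basis built from other answers. Several of its ingredients come from earlier work. Interpolation with multiplicities is from [GS99], and was applied to random errors in [CS03]. Linear dependencies among tensor powers are used to recognize inliers in [BCPV19]. Applying the law of large numbers to a filtration of a large power of a vector space goes back to Diophantine approximation [FW94].

Section 2 describes the model and proves the lower bound. Section 3 gives the rank-sensitive bound, Section 4 the test, and Section 5 the early termination algorithm.

## 2 PLSwE with Several Right-Hand Sides

Let $1\le m\le n$ and $N=n+m$. Let $A\in\mathbb F_q[x]^{n\times n}$ be nonsingular of degree at most $a$, and let $B\in\mathbb F_q[x]^{n\times m}$ be nonzero of degree at most $b$. We set $Y=A^{-1}B$, and write $[L]=\{1,\dots,L\}$ and $z_+=\max(z,0)$.

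Given integer shifts $\sigma_i$, the shifted degree of a polynomial vector $w$ is $\max_i(\deg w_i+\sigma_i)$. The coefficients reaching this maximum form its leading vector. A basis of a module is *reduced* if its leading vectors are independent. Reduced bases exist, and their shifted degrees $\delta_i$ have the following standard properties (see [For75, JNSV17]).

- **(R1)** The elements of shifted degree $<\Delta$ form a space of dimension $\sum_i(\Delta-\delta_i)_+$.
- **(R2)** If the module contains a family of maximal rank with shifted degrees at most $t$, then all $\delta_i\le t$.
- **(R3)** For a square basis, $\sum_i\delta_i-\sum_i\sigma_i$ is the degree of the determinant, which is the codimension of the module.

For $w=\binom vd$ with $v\in\mathbb F_q[x]^n$ and $d\in\mathbb F_q[x]^m$, we use the shifted degree
$$|w|=\max\{a+\deg v,\ b+\deg d\},$$
so that $\deg(Av-Bd)\le|w|$. The module $\mathcal K=\{w\mid Av=Bd\}$ is a direct summand of $\mathbb F_q[x]^N$ of rank $m$. Let the columns of $W=\binom VD$ be a reduced basis of $\mathcal K$, with shifted degrees $0\le\kappa_1\le\dots\le\kappa_m$. We set
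$$\mathcal L:=\kappa_m+1,\qquad \bar\kappa:=\frac1m\sum_l\kappa_l .$$
For $m=1$, $\mathcal L$ is Cabay's count for the actual degrees of the solution.

**Lemma 2.1.** *The matrix $D(\alpha)$ is invertible whenever $A(\alpha)$ is, and $Y=VD^{-1}$. Moreover, $\mathcal L>\max(a,b)$ and $m\bar\kappa\le na+mb$.*

*Proof.* Since $\mathcal K$ is a direct summand, $W$ has a polynomial left inverse, so $W(\alpha)$ is injective. If $A(\alpha)$ is invertible and $D(\alpha)u=0$, then $V(\alpha)u=0$, hence $u=0$. The same argument over $\mathbb F_q(x)$ gives $Y=VD^{-1}$. As $V$ and $D$ are nonzero, $\kappa_m\ge\max(a,b)$.

For $\Delta\ge\max(a,b)$, consider the linear map
$$\{w:|w|<\Delta\}\longrightarrow\{p\in\mathbb F_q[x]^n:\deg p<\Delta\},\qquad w\mapsto Av-Bd.\tag{1}$$
The dimension of its source exceeds that of its target by $m\Delta-na-mb$. For large $\Delta$, its kernel has dimension $m\Delta-m\bar\kappa$ by (R1). This gives the last claim. ∎

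**Remark 2.2.** Let $\Delta=b+\lceil n/m\rceil a$. If (1) is surjective, then
$$\sum_l(\Delta-\kappa_l)_+=m\Delta-na-mb\le\sum_l(\Delta-\kappa_l).$$
This forces $m\bar\kappa=na+mb$ and $\mathcal L\le b+\lceil n/m\rceil a+1$.

Surjectivity holds for generic $(A,B)$, because it holds for one example. Take a direct sum of $m$ systems $x^av_1=d$, $x^av_i=v_{i-1}$ ($2\le i\le\nu$), with sizes $1\le\nu\le\lceil n/m\rceil$ summing to $n$. Each block contributes one degree $\kappa=b+\nu a$, so the kernel of (1) has dimension exactly $m\Delta-na-mb$. In particular, $\mathcal L=a+b+1$ for generic systems with $m=n$.

### 2.1 Parallelization and error model

We fix distinct points $\alpha_1,\dots,\alpha_{L_{\max}}\in\mathbb F_q$, with $L_{\max}\le q-3$, and always take $L\le L_{\max}$. As in [GLZ21], every $A(\alpha_j)$ is assumed invertible. Node $j$ returns
$$Y_j=Y(\alpha_j)+\Xi_j,$$
where the matrices $\Xi_j$ are independent and of two kinds.

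- If $j$ is in the set $E$ of *failed* nodes, then $\Xi_j$ is uniform in $\mathbb F_q^{n\times m}$.
- If $j\notin E$, then $\Xi_j$ is uniform among the matrices of rank $r_j$. The node is *correct* if $r_j=0$.

The set $E$ and the ranks $r_j$ are arbitrary, fixed in advance, and unknown to the master. We write $E(L)=E\cap[L]$.

Rank is a natural measure of errors here. If a node corrupts $r$ equations of its system and still finds a solution, then $A(\alpha_j)\Xi_j$ has at most $r$ nonzero rows. So $\Xi_j$ has rank at most $r$, although all its entries may be nonzero. The sum of the ranks is the sum-rank weight of coding theory (see [BP22]). Some randomness assumption is needed: when $a\le b$, adding one constant rank-one matrix to all answers gives the evaluations of another system with the same degree bounds.

### 2.2 Resolution method and a lower bound

For a set $G$ of nodes and an integer $\Delta$, let $\mathcal S_G(\Delta)$ be the solution space of the *key equations*
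$$v(\alpha_j)=Y_j\,d(\alpha_j)\quad(j\in G),\qquad |w|<\Delta.\tag{2}$$
The procedure $\texttt{Solve}(G,\Delta)$ computes this space. If it contains the $m$ columns of a matrix $\binom{\hat V}{\hat D}$ with $\hat D$ nonsingular, the procedure returns $\hat V\hat D^{-1}$. Otherwise it returns nothing.

We call $(G,\Delta)$ *sound* if $\mathcal S_G(\Delta)\subseteq\mathcal K$. We call it *complete* if $\mathcal S_G(\Delta)\cap\mathcal K$ contains $m$ vectors that are independent over $\mathbb F_q(x)$. For a sound pair, the only possible output is $Y$. For a sound and complete pair, $\texttt{Solve}$ returns $Y$.

The next result applies to any method and any system.

**Proposition 2.3.** *Suppose that $L-|E(L)|<\mathcal L$. Then there is a system $(A',B')$ satisfying all the assumptions above, with the same $a$ and $b$, whose solution differs from $Y$ and whose first $L$ answers have the same distribution.*

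So an algorithm that outputs $Y$ from $L$ answers with probability $p$ is wrong on $(A',B')$ with probability at least $p$.

*Proof.* Let $\Pi=\prod_{j\in[L]\setminus E}(x-\alpha_j)$, which has degree at most $\kappa_m$. Give a row $\rho=(\rho',\rho'')\in\mathbb F_q[x]^{1\times(n+m)}$ the shifted degree $\max(\deg\rho'-a,\deg\rho''-b)$. Since $W$ has a left inverse, some row satisfies $\rho W=(0,\dots,0,\Pi)$. Choose one of minimal shifted degree $t$. We claim that $t\le0$.

Suppose that $t>0$. The coefficient of $x^{t+\kappa_l}$ in $(\rho W)_l$ vanishes for each $l$. So the leading vector of $\rho$ lies in the left kernel $K$ of the leading matrix of $W$, and $\dim K=n$.

The left kernel of $W$ is a module of rank $n$ containing the rows of $[A\mid-B]$. By (R2), it has a reduced basis with shifted degrees at most $0$. The $n$ leading vectors of this basis lie in $K$, so they span it. Subtracting a combination of these rows from $\rho$ therefore lowers $t$, a contradiction.

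Now add $\lambda\rho$ to the first row of $[A\mid-B]$, with $\lambda\in\mathbb F_q^*$, and call the result $[A'\mid-B']$. The degree bounds still hold. Each $\det A'(\alpha_j)$ is affine in $\lambda$ and nonzero at $\lambda=0$, and $B'=0$ for at most one $\lambda$. As $L_{\max}\le q-3$, some $\lambda$ makes every $A'(\alpha_j)$ invertible and $B'$ nonzero.

The matrix $A'V-B'D$ is nonzero and divisible by $\Pi$. Hence $A'^{-1}B'$ differs from $Y$ but agrees with it at $\alpha_j$ for all $j\in[L]\setminus E$. Failed nodes return uniform matrices for both systems. ∎

## 3 A Rank-Sensitive Bound

**Theorem 3.1.** *Let $\omega\ge m|E(L)|+\sum_{j\in[L]\setminus E}r_j$, and let $\lambda\ge0$ be an integer. If*
$$L\ge\mathcal L+\lceil\omega/m\rceil+\lceil\omega/n\rceil+2\lambda,$$
*then $\texttt{Solve}([L],\,L-\lceil\omega/n\rceil-\lambda)$ returns $Y$ with probability at least $1-\frac{6}{q-1}q^{-m\lambda}$.*

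For $m=1$ and $\lambda=0$, this is the count $\mathcal L+\tau+\lceil\tau/n\rceil$ of [GLZ21]. If $m=n$ and every node makes a random error of rank one, it suffices that $L\ge\mathcal L+2\lceil L/n\rceil$.

To prove the theorem, condition on the ranks of the errors of the failed nodes and apply the following lemma with $G=[L]$. Its proof is a first moment computation in the spirit of [SSB09, AGL25].

**Lemma 3.2.** *Suppose that the $\Xi_j$, $j\in G$, are independent and uniform of ranks $r_j$, with $\sum_{j\in G}r_j\le\omega$.*

1. *The pair $(G,\Delta)$ is sound, except with probability at most $\frac3{q-1}\,q^{\,\omega-n(|G|-\Delta)}$.*
2. *If $\Delta\ge\mathcal L$, it is complete, except with probability at most $\frac3{q-1}\,q^{\,\omega-m(\Delta-\mathcal L)}$.*

*Proof.* Let $G_1=\{j\in G\mid r_j\ge1\}$. Since $|G_1|\le q$,
$$\sum_{J\subseteq G_1}q^{\sum_{j\in J}r_j}=\prod_{j\in G_1}(1+q^{r_j})\le q^\omega(1+1/q)^q\le3q^\omega.\tag{3}$$
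We also use that a fixed nonzero vector lies in a uniform $r$-dimensional subspace of $\mathbb F_q^\nu$ with probability at most $q^{r-\nu}$.

(1) Suppose that $w\in\mathcal S_G(\Delta)\setminus\mathcal K$. Then $p=Av-Bd$ is nonzero, has degree $<\Delta$, and satisfies $p(\alpha_j)=A(\alpha_j)\Xi_jd(\alpha_j)$ for $j\in G$. So $p(\alpha_j)$ lies in the column space of $A(\alpha_j)\Xi_j$, which is a uniform subspace of dimension $r_j$.

We count the nonzero $p$ with these properties according to the set $J\subseteq G_1$ of nodes of $G$ at which $p$ does not vanish. For a given $J$, there are at most $q^{n(\Delta-|G|+|J|)}$ candidates. Each has the required values with probability at most $\prod_{j\in J}q^{r_j-n}$. By (3), the expected number of such $p$ is at most $3q^{\omega-n(|G|-\Delta)}$. If there is one, there are at least $q-1$, so Markov's inequality concludes.

(2) Let $e=\Delta-\mathcal L$. If $u\in\mathbb F_q[x]^m$ has degree at most $e$, then $|Wu|<\Delta$. The vector $Wu$ satisfies (2) at node $j$ exactly when $u(\alpha_j)$ is annihilated by the row space $U_j$ of $\Xi_jD(\alpha_j)$. This is a uniform subspace of dimension $r_j$.

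Suppose that the evaluation map from $\{u:\deg u<e\}$ to the product of the duals $U_j^*$ is surjective. Then each canonical vector multiplied by $x^e$ can be corrected by terms of lower degree so as to satisfy all the conditions. This gives $m$ independent solutions.

If the map is not surjective, some nonzero family $(c_j)\in\prod_jU_j$ satisfies $\sum_jc_ju(\alpha_j)=0$ for all $u$ of degree $<e$. For a given support $J\subseteq G_1$, at most $q^{m(|J|-e)}$ nonzero families of rows satisfy this identity, because Vandermonde matrices have full rank. Each belongs to $\prod_jU_j$ with probability at most $\prod_{j\in J}q^{r_j-m}$. We conclude with (3) as before. ∎

The key equations cannot do substantially better.

**Proposition 3.3.** *Suppose that $m\bar\kappa=na+mb$, as is generically the case, and let $\omega=\sum_{j\le L}\operatorname{rank}\Xi_j$. Whatever the errors, if $([L],\Delta)$ is sound and complete, then*
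$$L\ge1+b+\frac{na}m+\frac\omega m+\frac\omega n.$$

*Proof.* The elements of $\mathcal K$ satisfying the interpolation conditions of (2) form a submodule of codimension $\omega$. By (R1), the degrees of a reduced basis of this submodule sum to $na+mb+\omega$. By completeness and (R2) they are all less than $\Delta$, so $m(\Delta-1)\ge na+mb+\omega$.

By soundness, $\dim\mathcal S_{[L]}(\Delta)=m\Delta-na-mb-\omega$. Counting unknowns and equations in (2) shows that this dimension is at least $N\Delta-na-mb-nL$. Hence $L\ge\Delta+\omega/n$, and the two inequalities give the result. ∎

**Remark 3.4.** Solving for only $m'$ columns at a time does not remove the loss. With $\tau$ errors of rank $m'$ on a generic system, Proposition 3.3 gives
$$L>b+\tau+\frac{na}{m'}+\frac{\tau m'}n\ge b+\tau+2\sqrt{a\tau}.$$
For $m=n$, $b=0$ and $\tau=a$, this is $3a$, whereas the lower bound is $2a+1$.

## 4 Locating Errors with Exterior Powers

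Fix $1\le k\le m$, and set
$$s=\lceil kn/N\rceil,\qquad R=\binom Nk,\qquad R'=\binom mk.$$
Note that $k/s\le N/n\le2$. We write $X^{\wedge k}$ for the matrix of $k\times k$ minors of $X$. The Cauchy–Binet formula gives $(XX')^{\wedge k}=X^{\wedge k}X'^{\wedge k}$. For a $k$-subset $I\subseteq[N]$, let
$$h(I)=|I\cap[n]|,\qquad\sigma(I)=h(I)\,a+(k-h(I))\,b.$$

### 4.1 Interpolants and scores

Let $J$ be a set of nodes, and let $P_j=\begin{pmatrix}I_n&Y_j\\0&I_m\end{pmatrix}$. An *interpolant* is a row $T\in\mathbb F_q[x]^{1\times R}$, indexed by the $k$-subsets of $[N]$, such that
$$(x-\alpha_j)^{(s-h(I))_+}\ \text{ divides }\ (T\,P_j^{\wedge k})_I\qquad\text{for all }j\in J\text{ and all }I.\tag{4}$$
Since $P_j^{\wedge k}$ is invertible, the Chinese remainder theorem shows that the interpolants form a module of codimension $s\beta R|J|$, where
$$\beta:=\frac1{sR}\sum_I(s-h(I))_+.$$

We will see that a correct node forces $s$ zeros on certain polynomials, while every node raises the average degree of a basis by only $s\beta$. The ratio $\beta$ is small because $h(I)$ concentrates near $s$.

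**Lemma 4.1.** $\beta\le\sqrt{5m/(kn)}$.

*Proof.* Let $\mu=km/N$. For uniform $I$, the variable $h(I)$ is hypergeometric, with mean $kn/N=k-\mu$ and variance at most $\mu$. Moreover, $s-kn/N=\mu-\lfloor\mu\rfloor\le\sqrt\mu$. Therefore
$$s\beta\le\sqrt\mu+\tfrac12\,\mathbb E\,|h(I)-kn/N|\le\tfrac32\sqrt\mu.$$
Using $s\ge kn/N$ and $N\le2n$, we get $\beta^2\le\frac{9mN}{4kn^2}\le\frac{9m}{2kn}$. ∎

Give a row $T$ the shifted degree $\max_I(\deg T_I-\sigma(I))$. Let $\mathbf T$ be a reduced basis of the interpolants, computed from $(Y_j)_{j\in J}$ alone. Order its rows so that their shifted degrees satisfy $\delta_1\le\dots\le\delta_R$. By (R3), their mean is
$$\bar\delta=s\beta|J|-k(na+mb)/N.\tag{5}$$

Every multiple of $\prod_{j\in J}(x-\alpha_j)^s$ is an interpolant. Consequently, $\mathbf T(\alpha)$ is invertible for $\alpha\notin\{\alpha_j\}_{j\in J}$. By (R2), we also get $\delta_R\le s|J|-k\min(a,b)$. Since $\delta_1\ge-k\max(a,b)$,
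$$\delta_R-\delta_1\le s|J|+k|a-b|.\tag{6}$$

For such an $\alpha$ and for $Z\in\mathbb F_q^{n\times m}$, the $R\times R'$ matrix
$$\Phi(Z)=\mathbf T(\alpha)\binom Z{I_m}^{\wedge k}$$
has rank $R'$. We define
$$\operatorname{score}_J(\alpha,Z)=\frac1s\Bigl(\min_P\frac1{R'}\sum_{i\in P}\delta_i-\bar\delta\Bigr),$$
where $P$ ranges over the sets of $R'$ independent rows of $\Phi(Z)$. The minimum is attained greedily, at the row rank profile. So the score is computed by Gaussian elimination.

### 4.2 Answers with a small error have a large score

**Lemma 4.2.** *Let $j\in J$ and $X\in\mathbb F_q[x]^{N\times m}$, and suppose that $[I_n\mid-Y_j]\,X(\alpha_j)$ has rank at most $\rho\le m$. Then every $R'\times R'$ minor of $\mathbf TX^{\wedge k}$ vanishes at $\alpha_j$ to order at least $R'(s-k\rho/m)$.*

*Proof.* Multiplying $X$ on the right by a constant invertible matrix multiplies these minors by a nonzero constant. We may therefore assume that the first $n$ rows of $P_j^{-1}X$ vanish at $\alpha_j$ outside a set $F$ of $\rho$ columns.

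Let $K\subseteq[m]$ be a $k$-subset, and put $f=|K\cap F|$. Each term in the expansion of the minor $(P_j^{-1}X)^{\wedge k}_{I,K}$ has $h(I)$ factors from the first $n$ rows. At least $h(I)-f$ of them lie in columns outside $F$. So this minor vanishes to order at least $h(I)-f$.

Now write $\mathbf TX^{\wedge k}=(\mathbf TP_j^{\wedge k})(P_j^{-1}X)^{\wedge k}$. By (4), column $K$ of this product vanishes to order at least $s-f$. Summing over $K$ gives the result, since $f$ has mean $k\rho/m$. ∎

The next statement involves no randomness.

**Proposition 4.3.** *Let $0\le r\le m$ and $\varrho=r/n+r/m$. Suppose that $t$ nodes of $J$ have an error of rank at most $r$. Let $i\notin J$ be another node with an error of rank at most $r$. Then*
$$\operatorname{score}_J(\alpha_i,Y_i)\ge(1-2\varrho)\,t-\bar\kappa-\varrho a-\beta|J|.$$

*Proof.* Choose a constant unit upper triangular matrix $U$ such that $C=\Xi_iD(\alpha_i)U$ has at most $r$ nonzero columns. Such a $U$ is obtained by cancelling each column that depends on the preceding ones. Put
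$$X=WU+\binom C0.$$
This matrix has three properties.

- Its value $X(\alpha_i)=\binom{Y_i}{I_m}D(\alpha_i)U$, and $D(\alpha_i)U$ is invertible.
- Its columns satisfy $\sum_l|X_l|\le m\bar\kappa+ra$. Indeed, column $l$ of $WU$ has shifted degree at most $\kappa_l$, and at most $r$ columns are modified.
- For each of the $t$ given nodes $j$, the matrix $[I_n\mid-Y_j]X(\alpha_j)=C-\Xi_jD(\alpha_j)U$ has rank at most $2r$.

Let $P$ attain the minimum in the score, and let $f(x)$ be the minor of $\mathbf TX^{\wedge k}$ on the rows $P$. The first property gives $f(\alpha_i)\ne0$.

Entry $(I,K)$ of $X^{\wedge k}$ has degree at most $\sum_{l\in K}|X_l|-\sigma(I)$. So entry $(p,K)$ of $\mathbf TX^{\wedge k}$ has degree at most $\delta_p+\sum_{l\in K}|X_l|$. The second property then gives
$$\deg f\le\sum_{p\in P}\delta_p+R'k\,(\bar\kappa+ra/m).$$
By the third property and Lemma 4.2, $\deg f\ge tR'(s-2kr/m)$. Combining these bounds with (5), we obtain
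$$s\cdot\operatorname{score}_J(\alpha_i,Y_i)\ge t\Bigl(s-\frac{2kr}m\Bigr)-\frac{kra}m-s\beta|J|-k\Bigl(\bar\kappa-\frac{na+mb}N\Bigr).$$

By Lemma 2.1, $k\bigl(\bar\kappa-(na+mb)/N\bigr)\le k\bar\kappa n/N\le s\bar\kappa$. Also $kr/m\le s\varrho$, because $k\le sN/n$. Dividing by $s$ concludes the proof. ∎

### 4.3 Random answers have a small score

We use the Schwartz–Zippel lemma with multiplicities [DKSS13]. It states that a nonzero polynomial of total degree $d$ vanishes at a uniform point of $\mathbb F_q^\nu$ with expected multiplicity at most $d/q$.

**Proposition 4.4.** *Fix arbitrary answers $(Y_j)_{j\in J}$ and a point $\alpha\notin\{\alpha_j\}_{j\in J}$. Let $L\ge\max(|J|,|a-b|,1)$ and $\gamma>0$. For uniform $Z\in\mathbb F_q^{n\times m}$,*
$$\Pr\bigl[\operatorname{score}_J(\alpha,Z)>\gamma L\bigr]\le\frac{3k}{\gamma q}.$$

*Proof.* We first find a set of rows of small average degree whose minor is not identically zero. We then bound the effect of its rank deficiency.

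1) Adding multiples of earlier rows of $\mathbf T(\alpha)$ to later rows does not change the row rank profile of any $\Phi(Z)$. We may thus assume that the leftmost nonzero entries of the rows of $\mathbf T(\alpha)$ lie in distinct columns. Let $\pi(I)$ be the row whose leftmost nonzero entry is in column $I$.

For an $m$-subset $Q\subseteq[N]$, put $P_Q=\{\pi(I)\mid I\subseteq Q\}$. A uniform $Q$ contains each $k$-subset with probability $R'/R$. Hence there is a $Q$ such that $P=P_Q$ satisfies
$$\frac1{R'}\sum_{i\in P}\delta_i\le\bar\delta.\tag{7}$$

For an $N\times m$ matrix $X$ of indeterminates, let $\varphi(X)$ be the minor of $\mathbf T(\alpha)X^{\wedge k}$ on the rows $P$. When $X$ consists of the canonical vectors indexed by $Q$, this submatrix is triangular up to a permutation of its rows, with nonzero diagonal. So $\varphi\ne0$.

We have $\varphi(XU)=\varphi(X)\det(U^{\wedge k})$, and matrices with an invertible lower block are Zariski dense over $\overline{\mathbb F}_q$. Therefore $\psi(Z)=\varphi\binom Z{I_m}$ is a nonzero polynomial. Its total degree is at most $kR'$.

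2) Let $R'-c(Z)$ be the rank of the rows $P$ of $\Phi(Z)$. After constant row operations on this square submatrix, $c(Z)$ of its rows vanish at $Z$. So $\psi$ has multiplicity at least $c(Z)$ at $Z$, and $\mathbb E\,c(Z)\le kR'/q$.

Replacing $c(Z)$ rows of $P$ gives $R'$ independent rows of $\Phi(Z)$. By (6) and $k\le2s$, each replacement increases the sum of the degrees by at most $3sL$. With (7), this gives $\operatorname{score}_J(\alpha,Z)\le3Lc(Z)/R'$. Markov's inequality concludes. ∎

**Remark 4.5.** The gain already appears for $k=2$. Take $m=n\ge2$ and $r=0$. For $k=1$ we have $\beta=1/2$, which matches the error rate $1/2$ allowed by the key equations. For $k=2$ we have $s=1$ and $\beta=\binom n2/\binom{2n}2<1/4$. A correct answer then has a positive score as soon as $J$ contains $\bar\kappa+|J|/4$ correct answers.

## 5 Early Termination Strategy

Proposition 4.4 holds however many nodes have failed. Discarding the answers of low score therefore replaces an unknown number of failed nodes by a small known bound, which the key equations can absorb.

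### 5.1 Unknown number of errors

**Algorithm 1: Early termination for PLSwE with several right-hand sides.**

*Input:* a stream of answers $Y_1,Y_2,\dots$; the degree bounds $a,b$; a precision $\varepsilon$; a starting count $L_0$; a bound $r\le m$ on the ranks $r_j$ for $j\notin E$.

*Output:* $Y$, as a matrix fraction.

1. Set $g\leftarrow\lceil5/\varepsilon\rceil$ and $k\leftarrow\lceil5g^2m/n\rceil$.
2. For $L=L_0,L_0+1,\dots$:
   1. Set $G\leftarrow\emptyset$.
   2. For each residue class $\mathcal C$ of $[L]$ modulo $g$, set $J\leftarrow[L]\setminus\mathcal C$. Add to $G$ every $j\in\mathcal C$ with $\operatorname{score}_J(\alpha_j,Y_j)>L/g$.
   3. Set $\Delta\leftarrow\lfloor(1-r/n)|G|-2L/g\rfloor$.
   4. If $\texttt{Solve}(G,\Delta)$ returns a fraction, output it and stop.

**Theorem 5.1.** *Let $0<\varepsilon<1$ and $g=\lceil5/\varepsilon\rceil$. Suppose that*
$$n\ge5g^2,\qquad q\ge200g^4,\qquad L_0\ge\max(a,b,g),$$
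*and that $r_j\le r\le m$ for all $j\notin E$. Put $\varrho=r/n+r/m$. With probability at least*
$$1-3g^3\,(100g^4/q)^{1+\lfloor L_0/g^2\rfloor},$$
*Algorithm 1 outputs nothing other than $Y$, and it stops no later than the first $L\ge L_0$, if there is one, such that*
$$(1-3\varrho)\,(L-|E(L)|)\ge\mathcal L+\varepsilon L.\tag{8}$$
*Reaching $L$ evaluations costs $n^{O(1/\varepsilon^2)}L^{O(1)}$ operations in $\mathbb F_q$.*

For $r=0$, condition (8) reads $L-|E(L)|\ge\mathcal L+\varepsilon L$, while Proposition 2.3 shows that $L-|E(L)|\ge\mathcal L$ is necessary. Any $L$ satisfying (8) exceeds $\max(a,b)$. So the choice $L_0=\max(a,b,g)$ only excludes counts below $g$.

*Proof.* The assumption on $n$ gives $k\le m$, and clearly $k\le5g^2$. By Lemma 4.1, $\beta\le1/g$. Put
$$\theta=100g^4/q\le1/2,\qquad u_0=1+\lfloor L_0/g^2\rfloor.$$

1) *Few failed nodes are accepted.* Fix $L\ge L_0$ and a class $\mathcal C$, and condition on the answers outside $\mathcal C$. The failed nodes of $\mathcal C$ are then accepted independently. By Proposition 4.4, each is accepted with probability at most $3kg/q\le15g^3/q$.

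Let $u=1+\lfloor L/g^2\rfloor$. Since $|\mathcal C|\le2L/g$, we have $|\mathcal C|/u\le2g$. The probability that at least $u$ failed nodes of $\mathcal C$ are accepted is thus at most
$$\binom{|\mathcal C|}u\Bigl(\frac{15g^3}q\Bigr)^u\le\Bigl(\frac{3|\mathcal C|}u\cdot\frac{15g^3}q\Bigr)^u\le\theta^u.$$
There are $g$ classes, and each value of $u$ arises from at most $g^2$ values of $L$. Except with probability at most $2g^3\theta^{u_0}$, we therefore have
$$|G\cap E|\le L/g\quad\text{at every iteration.}\tag{9}$$

2) *No output is wrong.* For each $L\ge L_0$ and each fixed $G'\subseteq[L]\setminus E$, consider the pair
$$\bigl(G',\ \lfloor(1-r/n)|G'|-L/g\rfloor\bigr).$$
By Lemma 3.2(1) with $\omega=r|G'|$, it is unsound with probability at most $\frac3{q-1}q^{-nL/g}\le q^{-5L}$. We sum over the at most $2^L$ sets $G'$ and over $L\ge L_0$. All these pairs are sound, except with probability at most $q^{-L_0}\le\theta^{u_0}$.

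Assume this and (9), and take $G'=G\setminus E$ at any iteration. Then $\Delta\le(1-r/n)|G'|-L/g$, so
$$\mathcal S_G(\Delta)\subseteq\mathcal S_{G'}(\Delta)\subseteq\mathcal K.$$
Thus every call to $\texttt{Solve}$ is sound.

3) *The algorithm stops.* Let $L$ be the first count at least $L_0$ satisfying (8). It does not depend on the random values. Put $G_0=[L]\setminus E$ and $t=|G_0|$. By (8) and Lemma 2.1, we have $\varrho<1/3$ and $t\ge\mathcal L>a$.

Each set $J$ contains at least $t-L/g-1$ nodes of $G_0$, and $\bar\kappa\le\mathcal L-1$. By Proposition 4.3, every node of $G_0$ has score at least
$$(1-3\varrho)\,t-\mathcal L-2L/g\ \ge\ \varepsilon L-2L/g\ >\ L/g.$$
Hence $G_0\subseteq G$.

Let $\Delta_0=\mathcal L+\lceil rt/m+L/g\rceil$. By Lemma 3.2(2) with $\omega=rt$, the pair $(G_0,\Delta_0)$ is complete, except with probability at most $\frac3{q-1}q^{-mL/g}\le\theta^{u_0}$.

Multiply the resulting $m$ vectors of $\mathcal K$ by $\prod_{j\in G\cap E}(x-\alpha_j)$. The products satisfy the interpolation conditions on all of $G$. Their shifted degrees are less than the integer $\Delta_0+|G\cap E|$. Using (9), then $L\ge g$, and then (8), we get
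$$\Delta_0+|G\cap E|\le\mathcal L+\frac{rt}m+\frac{3L}g\le\Bigl(1-\frac rn\Bigr)t-\frac{2L}g.$$
Since $t\le|G|$, this integer is at most $\Delta$. So $(G,\Delta)$ is complete, and the algorithm stops at this iteration if it has not stopped before.

The three exceptional events have total probability at most $(2g^3+2)\theta^{u_0}\le3g^3\theta^{u_0}$.

4) *Cost.* We have $R\le(2n)^{5g^2}$. Conditions (4) form an M-Padé interpolation problem with $R$ unknown polynomials and at most $sRL$ linear conditions. A shifted reduced basis is computed deterministically in polynomial time [JNSV17]. The scores and $\texttt{Solve}$ use linear algebra in dimensions polynomial in $R$ and $L$. ∎

### 5.2 Fixed and linear error bounds

Theorem 5.1 covers both settings of [KPSW17, GLZ21], and the bound on the number of failed nodes is no longer an input.

**Corollary 5.2.** *Under the assumptions of Theorem 5.1, suppose that $\varrho<1/3$. With the probability stated there, Algorithm 1 returns $Y$ after at most $\max(L_0,L^s)$ evaluations, provided that this many points are available, in each of the following cases.*

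1. *If $|E|\le\tau$ and $\varepsilon<1-3\varrho$, take*
$$L^s=\left\lceil\frac{\mathcal L+(1-3\varrho)\tau}{1-3\varrho-\varepsilon}\right\rceil.$$
2. *If $|E(L)|\le\rho_EL$ for all $L$, and $\varepsilon<(1-3\varrho)(1-\rho_E)$, take*
$$L^s=\left\lceil\frac{\mathcal L}{(1-3\varrho)(1-\rho_E)-\varepsilon}\right\rceil.$$

*Proof.* In both cases, every $L\ge L^s$ satisfies (8). ∎

For $r=0$, any error rate $\rho_E<1$ is therefore admissible once $n$ and $q$ are large enough. The count is then close to the best possible: if $|E(L)|=\lfloor\rho_EL\rfloor$, Proposition 2.3 requires more than $(\mathcal L-1)/(1-\rho_E)$ evaluations.

**Remark 5.3.** We do not claim that the factor $3$ in (8) is optimal. Theorem 3.1 suggests that a node with an error of rank $r_j$ should count as $(1-r_j/n-r_j/m)_+$ evaluations. We do not know how to reach this value in polynomial time for arbitrary unknown ranks. Whether the running time can be made polynomial in $1/\varepsilon$ is also open.
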